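# Structure of Unbounded Efficient Sets for Strictly Quasiconvex Objectives

Claude

*Autonomous unpublished manuscript*

Let $P$ be a minimization problem with $k>n$ lower semicontinuous, strictly quasiconvex objectives on a closed convex set $X\subset\mathbb R^n$. The weak efficient set *WEff P* is known to be determined by the subproblems with at most $n$ objectives, provided that it is bounded. We replace boundedness by the assumption that no solution set of a Chebyshev scalarization of these subproblems contains a straight line. These solution sets, together with one point of $\mathbb R^n$ outside *WEff P*, then determine *WEff P* through a crossing number modulo 2. If $X$ contains no line, the assumption holds automatically and any point outside $X$ may be used. If each solution set is bounded, the crossing number depends only on the weak efficient sets of the subproblems. Planar examples show that neither the outside point nor the two assumptions on solution sets can be dropped.

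Keywords: Multiple objectives, Efficient sets, Quasiconvexity, Unbounded solution sets, Crossing number.

2020 Mathematics Subject Classification: 90C29, 90C26, 52A35

## 1. Introduction

Let $X$ be a nonempty closed convex subset of $\mathbb R^n$ and let $f_1,\dots,f_k$, $k>n$, be real functions on $X$. We wish to recover the weak efficient set *WEff P* of

$$(P)\qquad \min_{x\in X}\,(f_1,\dots,f_k)$$

from the subproblems that use at most $n$ objectives. Ward [15] introduced the union $U(P,n)$ of their efficient sets, and the set $S(P,n)$ of the remaining points from which every half-line meets $U(P,n)$. Extending his work on convex objectives, Malivert and Boissard [9, Theorem 3.7] proved that

$$\mathit{WEff}\,P=U(P,n)\cup S(P,n) \tag{1}$$

if the objectives are continuous and strictly quasiconvex and *WEff P* is bounded. Plastria [11] weakened continuity to lower semicontinuity, using the weak efficient sets of the subproblems. His theorem is the closest result known to us, and it also requires *WEff P* to be bounded. The reductions that come directly from Helly's Theorem [3][9][11][12] need no boundedness, but they use $n+1$ objectives. Related descriptions of the boundary of a Pareto set, under regularity assumptions, are given in [5][6].

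Unbounded weak efficient sets occur already for linear fractional objectives on polyhedra in $\mathbb R^n_+$, and they may be disconnected [7]. In the unbounded case (1) can fail, and $U(P,n)$ alone does not determine *WEff P*. We show that the subproblems still suffice if their solutions are kept separate. Instead of asking whether half-lines meet $U(P,n)$, we count crossings modulo 2, starting from one point outside *WEff P*. For lower semicontinuous strictly quasiconvex objectives this works whenever no Chebyshev solution set of a subproblem contains a line. In particular it works on every feasible set that contains no line.

Section 2 fixes the notation and recalls the topological tools. Section 3 recovers (1), proves a parity rule, and ends with the main result, Theorem 3.9. Section 4 shows that its assumptions cannot be dropped.

## 2. Basic concepts

We follow the terminology of [9]. A function $f:X\to\mathbb R$ is *strictly quasiconvex* if it is quasiconvex and $f<\max(f(x),f(y))$ on $]x,y[$ whenever $f(x)\ne f(y)$. Such functions are also called explicitly or semistrictly quasiconvex. Equivalently, $f$ is quasiconvex and, for all $x,y\in X$ and $c\in\mathbb R$,

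$$f(x)\le c,\quad f(y)<c\quad\Longrightarrow\quad f(x+t(y-x))<c\ \text{ for } 0<t\le1. \tag{2}$$

The class is therefore stable under finite maxima. **Throughout the paper, $k>n\ge1$ and the objectives are lower semicontinuous and strictly quasiconvex.**

For a nonempty $I\subset\{1,\dots,k\}$, let $P_I$ be the subproblem with objectives $F_I=(f_i)_{i\in I}$. Its weak efficient set is

$$W_I=\{x\in X:\text{ no } y\in X \text{ satisfies } f_i(y)<f_i(x)\text{ for all } i\in I\}.$$

These sets increase with $I$, and the largest is *WEff P*. With $r[x,v]=\{x+tv:t\ge0\}$, put

$$U(P,n)=\bigcup_{|I|\le n}W_I,\qquad S(P,n)=\{x\in X\setminus U(P,n): r[x,v]\cap U(P,n)\neq\emptyset\ \text{ for all } v\ne0\}.$$

For continuous objectives, $W_I$ is the union of the efficient sets $\mathit{Eff}\,P_{I'}$, $\emptyset\neq I'\subset I$ [9, Theorem 3.1]. In that case our definitions agree with those of [9].

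We use the Chebyshev scalarization, as in [14][7]. The functions $g_i=\frac32+\frac12\tanh f_i$ are lower semicontinuous and strictly quasiconvex, take values in $]1,2[$, and give the same sets $W_I$. Put

$$\Delta=\{\lambda\in[0,1]^k:\max_i\lambda_i=1\},\qquad g_\lambda=\max_i\lambda_ig_i,\qquad \Gamma(\lambda)=\operatorname*{argmin}_Xg_\lambda,$$

$$\Lambda=\{\lambda\in\Delta:\Gamma(\lambda)\text{ is nonempty and bounded}\}.$$

Write $\operatorname{supp}\lambda=\{i:\lambda_i>0\}$ and

$$\Delta_I=\{\lambda\in\Delta:\operatorname{supp}\lambda\subset I\},\qquad \Delta(n)=\bigcup_{|I|\le n}\Delta_I.$$

Thus $\Gamma(\lambda)$ involves at most $n$ objectives when $\lambda\in\Delta(n)$. Radial projection identifies $\Delta_I$ with a simplex of dimension $|I|-1$. Its interior $\Delta_I^\circ$ consists of the weights with support $I$, and its boundary is $\partial\Delta_I=\Delta_I\setminus\Delta_I^\circ$. For $D\subset\Delta$ let

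$$Z(D)=\{(\lambda,x):\lambda\in D,\ x\in\Gamma(\lambda)\},\qquad q(\lambda,x)=\lambda,\qquad p(\lambda,x)=x.$$

We shall consider two assumptions, of which the second implies the first.

**(H1)** For every $\lambda\in\Delta(n)$, the set $\Gamma(\lambda)$ contains no line.

**(H2)** For every $\lambda\in\Delta(n)$, the set $\Gamma(\lambda)$ is bounded.

Both allow $\Gamma(\lambda)$ to be empty, and (H2) requires no uniform bound.

Finally, for a locally compact separable metric space $Y$, let $H^m(Y)$ denote Alexander–Spanier (equivalently, sheaf) cohomology **with compact supports** and coefficients in $\mathbb Z_2$. We use the following standard facts [8][10].

**(C1) Exactness and naturality.** A proper continuous map $\pi:Y'\to Y$ induces $\pi^*:H^m(Y)\to H^m(Y')$. An open set $V\subset Y$ gives an extension map $\operatorname{ext}:H^m(V)\to H^m(Y)$. Extensions are transitive and commute with proper pull-backs. For a closed set $A\subset Y$ there is an exact sequence

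$$\cdots\to H^m(Y\setminus A)\xrightarrow{\operatorname{ext}}H^m(Y)\to H^m(A)\xrightarrow{\ \delta\ }H^{m+1}(Y\setminus A)\to\cdots.$$

The map $\delta$ commutes with extension from $(V,A\cap V)$ to $(Y,A)$. If $A'\subset Y'$ is closed and $\pi(A')\subset A$, then $\delta\pi^*=\operatorname{ext}\pi^*\delta$ on $H^m(A)$, the extension being from $\pi^{-1}(Y\setminus A)$ to $Y'\setminus A'$.

**(C2) Vietoris–Begle Theorem.** A proper continuous surjection with contractible fibres induces isomorphisms in all degrees.

**(C3) Manifolds.** Let $N$ be an $m$-manifold without boundary. Then $H^{m+1}(N)=0$, and $H^m(N)$ has one basis vector for each connected component of $N$. We write $[y]$ for the vector of the component containing $y$. Extension from an open subset sends $[y]$ to $[y]$. Let $\varepsilon:H^m(N)\to\mathbb Z_2$ be the linear form with $\varepsilon[y]=1$ for all $y$. If $M$ is an $n$-manifold with boundary, then $\delta:H^{n-1}(\partial M)\to H^n(M\setminus\partial M)$ satisfies $\varepsilon\delta=\varepsilon$. Moreover $H^{n-1}(\mathbb R^n)=0$.

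The idea of applying (C2) to the graph of a set-valued map is due to Eilenberg and Montgomery [4].

## 3. Determination of *WEff P*

We begin with the properties of $\Gamma$. Parts (a) and (b) of the next lemma are well known for continuous objectives [14][7]. Part (c) uses the usual contraction of a max-times, or tropically, convex set [1][2].

**Lemma 3.1.**

*(a) The map $\Gamma$ has convex values and a closed graph. Each $W_I$ is closed, and $W_I=\bigcup_{\lambda\in\Delta_I}\Gamma(\lambda)$.*

*(b) The set $\Lambda$ is open in $\Delta$, and $\Gamma$ is uniformly bounded near each point of $\Lambda$. Hence, for $D\subset\Lambda$, the map $q:Z(D)\to D$ is a proper surjection with convex fibres.*

*(c) If $x\in X$ and $Q$ is a product of $k$ closed intervals, then $\{\lambda\in\Delta\cap Q:x\in\Gamma(\lambda)\}$ is empty or contractible.*

*(d) If the objectives are continuous, then $x\in\Gamma(\lambda)$ if and only if $x\in W_{A(\lambda,x)}$, where $A(\lambda,x)=\{i:\lambda_ig_i(x)=g_\lambda(x)\}$.*

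**Proof.** (a) Each $g_\lambda$ is quasiconvex and lower semicontinuous, and

$$|g_\lambda-g_\mu|\le2\|\lambda-\mu\|_\infty\quad\text{on }X. \tag{3}$$

So the values of $\Gamma$ are convex and its graph is closed. If $\lambda\in\Delta_I$, a strict improvement of all $f_i$, $i\in I$, strictly improves $g_\lambda$. Hence $\Gamma(\lambda)\subset W_I$. Conversely, for $x\in W_I$ define

$$\lambda_i=\frac{\min_{j\in I}g_j(x)}{g_i(x)}\in\left]\tfrac12,1\right]\quad(i\in I),\qquad\lambda_i=0\quad(i\notin I). \tag{4}$$

For each $y\in X$, some $i\in I$ satisfies $\lambda_ig_i(y)\ge\lambda_ig_i(x)=g_\lambda(x)$. Thus $x\in\Gamma(\lambda)$. Since $\Delta_I$ is compact and the graph is closed, $W_I$ is closed.

(b) Let $\lambda\in\Lambda$ and $x\in\Gamma(\lambda)$, and take an open ball $B\supset\Gamma(\lambda)$. By lower semicontinuity there is $\eta>0$ such that $g_\lambda\ge g_\lambda(x)+\eta$ on the compact set $X\cap\operatorname{bd}B$. If $\|\mu-\lambda\|_\infty<\eta/4$, then (3) gives $g_\mu>g_\mu(x)$ on this set. By quasiconvexity the same inequality holds on $X\setminus B$. As $g_\mu$ attains its minimum on $X\cap\operatorname{cl}B$, we obtain $\emptyset\ne\Gamma(\mu)\subset B$.

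(c) Fix $\mu$ in the set. For $\lambda$ in the set and $t\in[0,1]$, put

$$a_t=\min(1,2-2t),\qquad b_t=\min(1,2t),\qquad h_t(\lambda)_i=\max(a_t\lambda_i,b_t\mu_i).$$

One of $a_t,b_t$ equals 1. Hence $h_t(\lambda)\in\Delta$, and $h_t(\lambda)_i$ lies between $\lambda_i$ and $\mu_i$, so $h_t(\lambda)\in Q$. The point $x$ minimizes $g_{h_t(\lambda)}=\max(a_tg_\lambda,b_tg_\mu)$. Thus $h_t$ contracts the set to $\mu$.

(d) Write $A=A(\lambda,x)$. If $x\in W_A$, then $x\in\Gamma(\lambda)$ as in (a). Otherwise some $y$ strictly improves all $f_i$, $i\in A$. For $z\in\,]x,y]$ close to $x$ we have $\lambda_ig_i(z)<g_\lambda(x)$, by (2) if $i\in A$ and by continuity if $i\notin A$. So $x\notin\Gamma(\lambda)$. □

The next lemma refines the Helly argument of [15][9] by taking the dimension of the solution set into account.

**Helly's Theorem:** If finitely many convex sets in an $m$-dimensional real vector space have no common point, then some $m+1$ or fewer of them have no common point.

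**Lemma 3.2.** *If $\Gamma(\lambda)$ is nonempty and has dimension $d$, there is $\mu\in\Delta$ such that*

$$\operatorname{supp}\mu\subset\operatorname{supp}\lambda,\qquad|\operatorname{supp}\mu|\le n+1-d,\qquad\Gamma(\lambda)\subset\Gamma(\mu).$$

**Proof.** Let $c=\min_Xg_\lambda$, let $z$ be a relative interior point of $\Gamma(\lambda)$, and let $L$ be the linear span of $\Gamma(\lambda)-z$. For $i\in\operatorname{supp}\lambda$ consider the convex sets

$$C_i=\{y\in X:\lambda_ig_i(y)<c\},\qquad D_i=\{t(y-z):t>0,\ y\in C_i\}.$$

By (2), $v\in D_i$ if and only if $z+tv\in C_i$ for all small $t>0$. So a subfamily of the $C_i$ has a common point exactly when the corresponding $D_i$ do. In particular the $D_i$ have no common point.

Let $v\in D_i$ and $w\in L$. For small $t>0$ we have $z+tv\in C_i$ and $z+tw\in\Gamma(\lambda)$. By (2) the midpoint of these two points lies in $C_i$, so $v+w\in D_i$. Thus $D_i+L=D_i$.

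Helly's Theorem in $\mathbb R^n/L$ now gives a nonempty $I\subset\operatorname{supp}\lambda$ with $|I|\le n+1-d$ and $\bigcap_{i\in I}C_i=\emptyset$. Hence $\max_{i\in I}\lambda_ig_i\ge c$ on $X$, with equality on $\Gamma(\lambda)$. Take $\mu_i=\lambda_i/\max_{j\in I}\lambda_j$ for $i\in I$ and $\mu_i=0$ otherwise. □

From now on $J$ denotes a set of $n+1$ indices, and

$$U_J=\bigcup_{j\in J}W_{J\setminus\{j\}}=p(Z(\partial\Delta_J)).$$

Lemmas 3.1(a) and 3.2 give the known formula

$$\mathit{WEff}\,P=\bigcup_{|J|=n+1}W_J. \tag{5}$$

Lemma 3.2 also shows that under (H1) no $\Gamma(\lambda)$, $\lambda\in\Delta$, contains a line. The two assumptions can be checked without reference to weights, as follows.

**Lemma 3.3.** *Assumption (H1) holds if no objective is constant on a line contained in $U(P,n)$. For continuous objectives, (H1) fails if and only if, for some $I$ with $|I|\le n$, the map $F_I$ is constant on a line contained in $W_I$. Both statements hold for (H2), with half-lines in place of lines.*

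**Proof.** An unbounded closed convex set contains a half-line [13, Section 8]. So if the assumption in question fails, some $\Gamma(\lambda)$, $\lambda\in\Delta(n)$, contains a line or an open half-line $\ell$. Let $c=\min_Xg_\lambda$. Each $\lambda_ig_i$ is at most $c$ on $\ell$. If it is smaller than $c$ at one point of $\ell$, then by (2) it is smaller at all of them. Hence $A=A(\lambda,x)$ is the same for all $x\in\ell$, and $F_A$ is constant on $\ell\subset U(P,n)$. For continuous objectives, $\ell\subset W_A$ by Lemma 3.1(d).

Conversely, if $F_I$ is constant on $\ell\subset W_I$, then (4) gives the same weight $\lambda$ at all points of $\ell$, and $\ell\subset\Gamma(\lambda)$. □

We next describe $\Gamma$ away from $U_J$. The inclusion $R\subset W_J$ below is a form of the boundary theorem [9, Theorem 3.5]. Identity (6) adds that $R$ is covered with degree one modulo 2.

**Lemma 3.4.** *Let $R$ be a connected component of $\mathbb R^n\setminus U_J$ that meets $W_J$, and let $O=\{\lambda\in\Delta_J:\Gamma(\lambda)\cap R\ne\emptyset\}$. Then $R\subset W_J$, the set $O$ is a nonempty open subset of $\Lambda\cap\Delta_J^\circ$, and $Z(O)=Z(\Delta_J)\cap p^{-1}(R)$. For $x\in R$ and $\lambda\in O$,*

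$$p^*[x]=q^*[\lambda]\quad\text{in }H^n(Z(O)). \tag{6}$$

**Proof.** By Lemma 3.1(a), $R$ is open and $O$ is nonempty. Let $\lambda\in O$. Since $\Gamma(\lambda)\not\subset U_J$, we have $\lambda\in\Delta_J^\circ$, and $\Gamma(\lambda)$ is a single point by Lemma 3.2. This gives $O\subset\Lambda$ and the formula for $Z(O)$. Lemma 3.1(b) and the closedness of the graph imply $\emptyset\ne\Gamma(\mu)\subset R$ for $\mu$ near $\lambda$. So $O$ is open in $\Delta_J^\circ$ and is an $n$-manifold.

The map $q:Z(O)\to O$ satisfies the hypotheses of (C2). So does $p:Z(O)\to R\cap W_J$. Indeed, it is surjective, it is proper because $\Delta_J$ is compact, and its fibres are contractible by Lemma 3.1(c). Therefore

$$H^n(R\cap W_J)\cong H^n(Z(O))\cong H^n(O)\ne0. \tag{7}$$

By (C1) and (C3), the sequence

$$H^n(R\setminus W_J)\to H^n(R)\to H^n(R\cap W_J)\to0$$

is exact. If $R\setminus W_J$ were nonempty, the first arrow would be onto, contradicting (7). Hence $R\subset W_J$, and the three groups in (7) are isomorphic to $\mathbb Z_2$. Both sides of (6) are nonzero, so they are equal. □

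This already yields formula (1). Case (i) of the next theorem is the result of [9] and [11]. The other two cases are short consequences whose hypotheses concern only the subproblems. Conditions for boundedness are also studied in [11].

**Theorem 3.5.** *We have $\mathit{WEff}\,P=U(P,n)\cup S(P,n)$ in each of the following cases:*

*(i) WEff P is bounded;*

*(ii) some bounded set meets every $\Gamma(\lambda)$, $\lambda\in\Delta(n)$;*

*(iii) $n\ge2$, and $U(P,n)$ is nonempty and bounded.*

**Proof.** Let $x\in X\setminus\mathit{WEff}\,P$, and choose $y$ with $f_i(y)<f_i(x)$ for all $i$. By quasiconvexity, each $z\in X\cap r[x,x-y]$ satisfies $f_i(z)\ge f_i(x)>f_i(y)$ for all $i$. So this half-line misses $U(P,n)$, which proves the inclusion $\supset$.

Now let $x\in\mathit{WEff}\,P\setminus U(P,n)$. We must show that $x\in S(P,n)$.

(i) By (5), $x\in W_J$ for some $J$. A half-line from $x$ that missed $U(P,n)$ would lie in $W_J$ by Lemma 3.4. This is impossible since $W_J$ is bounded.

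(ii) Take a closed ball $B$ that contains $x$ and meets every $\Gamma(\lambda)$, $\lambda\in\Delta(n)$. Let $P'$ be the restriction of $P$ to $X\cap B$. For these weights its solution sets are $\Gamma(\lambda)\cap B$, so $U(P',n)=U(P,n)\cap B$. As $x\in\mathit{WEff}\,P'$, case (i) shows that every half-line from $x$ meets this set.

(iii) The set $Z(\Delta(n))$ is nonempty and compact, and its image under $q$ is $\Lambda\cap\Delta(n)$. This image is therefore nonempty, closed and open in $\Delta(n)$. For $n\ge2$ the set $\Delta(n)$ is connected, so $\Delta(n)\subset\Lambda$. Now (ii) applies with the bounded set $U(P,n)$. □

In general there are weights for which $\Gamma(\lambda)$ is empty or unbounded. The key observation is that, in the absence of lines, they contribute nothing to the cohomology of the graph.

**Lemma 3.6.** *Assume (H1). For every locally compact $D\subset\Delta$ and every $m$, the composite*

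$$\theta_D:\ H^m(D\cap\Lambda)\xrightarrow{\ q^*\ }H^m(Z(D\cap\Lambda))\xrightarrow{\operatorname{ext}}H^m(Z(D))$$

*is an isomorphism.*

**Proof.** The first arrow is an isomorphism by Lemma 3.1(b) and (C2). The set $E=D\setminus\Lambda$ is closed in $D$. By (C1) it suffices to show that $Z(E)$ has zero cohomology in all degrees.

Let $\mathbb R^n\cup\{\infty\}$ be the one-point compactification, and put

$$\widehat Z=Z(E)\cup(E\times\{\infty\}).$$

This set is closed in $E\times(\mathbb R^n\cup\{\infty\})$, so its projection onto $E$ is a proper surjection. The fibre over $\lambda$ is $C\cup\{\infty\}$, where $C=\Gamma(\lambda)$. We claim that this fibre is contractible.

The claim is clear if $C$ is empty. Otherwise $C$ is an unbounded closed convex set containing no line. Choose a recession direction $w\ne0$ of $C$. Then

$$\|y+sw\|\to\infty\quad\text{as }\|y\|+s\to\infty,\qquad y\in C,\ s\ge0.$$

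Indeed, suppose that $y_r+s_rw$ stays bounded while $\|y_r\|+s_r\to\infty$. Then $s_r\to\infty$ and $y_r/s_r\to-w$. So $-w$ is also a recession direction [13, Theorem 8.2], and $C$ contains a line, a contradiction.

Consequently $(y,s)\mapsto y+sw$ extends continuously to $(C\cup\{\infty\})\times[0,+\infty]$, with the value $\infty$ at all the added points. This contracts the fibre to $\infty$.

By (C2), $H^m(E)\to H^m(\widehat Z)$ is an isomorphism for every $m$. Its composite with restriction to $E\times\{\infty\}$ is the identity. Hence this restriction is an isomorphism in all degrees, and (C1) gives $H^m(Z(E))=0$. □

We can now define the crossing number. Assume (H1) and let $x,y\in\mathbb R^n\setminus U_J$. By (C1) and (C3), the sequence

$$0\to H^{n-1}(U_J)\xrightarrow{\ \delta\ }H^n(\mathbb R^n\setminus U_J)\to H^n(\mathbb R^n)$$

is exact, and the last arrow sends $[x]+[y]$ to zero. So there is a unique class $\alpha(x,y)\in H^{n-1}(U_J)$ with

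$$\delta\alpha(x,y)=[x]+[y].$$

The map $p:Z(\partial\Delta_J)\to U_J$ is proper, and $\Lambda\cap\partial\Delta_J$ is an open subset of an $(n-1)$-sphere. The *crossing number* of $x$ and $y$ is

$$\nu_J(x,y)=\varepsilon\bigl(\theta_{\partial\Delta_J}^{-1}\,p^*\alpha(x,y)\bigr)\in\mathbb Z_2. \tag{8}$$

Every space and map in (8) is built from the sets $\Gamma(\lambda)$, $\lambda\in\partial\Delta_J$. Thus $\nu_J$ involves only subproblems with at most $n$ objectives.

The name comes from the following interpretation, which is not used in the proofs. The class $\alpha(x,y)$ is dual to the segment $[x,y]$. When $\Gamma$ is at most single-valued on $\partial\Delta_J$ and meets the segment transversally, $\nu_J(x,y)$ is the parity of the number of weights $\lambda\in\partial\Delta_J$ whose solution lies on $[x,y]$.

**Theorem 3.7.** *Assume (H1) and let $x,y\in\mathbb R^n\setminus U_J$. Then $\nu_J(x,y)=1$ if and only if one of $x,y$ belongs to $W_J$ and the other does not.*

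**Proof.** The set $M=\Lambda\cap\Delta_J$ is an $n$-manifold with boundary $\partial M=\Lambda\cap\partial\Delta_J$. Write

$$\alpha=\alpha(x,y),\qquad \beta=\theta_{\partial\Delta_J}^{-1}p^*\alpha\in H^{n-1}(\partial M).$$

Apply (C1) to the proper map $q:Z(M)\to M$, and then to the open subset $Z(M)$ of $Z(\Delta_J)$. This gives

$$\theta_{\Delta_J^\circ}\,\delta\beta=\delta\,\theta_{\partial\Delta_J}\beta=\delta\,p^*\alpha\quad\text{in }H^n(Z(\Delta_J^\circ)).$$

The proper map $p:Z(\Delta_J)\to\mathbb R^n$ sends $Z(\partial\Delta_J)$ into $U_J$. Using (C1) again, we obtain

$$\theta_{\Delta_J^\circ}\,\delta\beta=\operatorname{ext}p^*\delta\alpha=\operatorname{ext}p^*[x]+\operatorname{ext}p^*[y]. \tag{9}$$

Here the extension is from $Z(\Delta_J)\setminus p^{-1}(U_J)$ to $Z(\Delta_J^\circ)$.

Let $R$ be the component of $\mathbb R^n\setminus U_J$ containing $x$. The class $[x]$ is extended from $R$, so $p^*[x]$ is extended from $Z(\Delta_J)\cap p^{-1}(R)$. If $x\notin W_J$, this set is empty by Lemma 3.4, and $p^*[x]=0$. If $x\in W_J$, it is the set $Z(O)$ of Lemma 3.4. Extending both sides of (6) then gives

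$$\operatorname{ext}p^*[x]=\theta_{\Delta_J^\circ}[\lambda]\quad\text{for }\lambda\in O.$$

The same alternatives hold for $y$.

By Lemma 3.6, $\theta_{\Delta_J^\circ}$ is injective. So (9) expresses $\delta\beta$ as a sum with one term of the form $[\lambda]$ for each of $x,y$ that lies in $W_J$. Since $\nu_J(x,y)=\varepsilon\beta=\varepsilon\delta\beta$ by (C3), the theorem follows. □

Under (H2) the scalarization can be eliminated from (8). For $s\in\partial\Delta_J$ let $I(s)=\{i:s_i=1\}$, and put

$$Y_J=\{(s,z)\in\partial\Delta_J\times\mathbb R^n:z\in W_{I(s)}\}.$$

This space depends only on the family $(W_I)_{|I|\le n}$. It is closed, being the union of the sets $\{s\in\partial\Delta_J:I\subset I(s)\}\times W_I$. The projection $\pi:Y_J\to U_J$, $\pi(s,z)=z$, is therefore proper.

**Theorem 3.8.** *Assume (H2) and let $x,y\in\mathbb R^n\setminus U_J$. The class $\pi^*\alpha(x,y)$ has a nonzero restriction to only finitely many connected components of $Y_J$, and $\nu_J(x,y)$ is the parity of their number.*

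**Proof.** Let $N=\Lambda\cap\partial\Delta_J$. By (H2), $Z(\partial\Delta_J)=Z(N)$ and $\theta_{\partial\Delta_J}=q^*$. For $(\lambda,z)\in Z(N)$ put

$$\sigma(\lambda,z)=(s,z),\qquad s_i=\min(2\lambda_i,1).$$

Then $s$ has the same support as $\lambda$, and $I(s)=\{i:\lambda_i\ge\frac12\}$. If $\lambda_i<\frac12$, then $\lambda_ig_i<1<g_\lambda$ on $X$. So the coordinates smaller than $\frac12$ can be replaced by zero without changing $g_\lambda$. Hence $\Gamma(\lambda)\subset W_{I(s)}$, and $\sigma$ maps $Z(N)$ into $Y_J$. It is proper because $\pi\sigma=p$ is proper.

The fibre of $\sigma$ over $(s,z)\in Y_J$ is identified with $\{\lambda\in\Delta\cap Q:z\in\Gamma(\lambda)\}$, where

$$Q=\prod_iQ_i,\qquad Q_i=[\tfrac12,1]\ \text{ for }i\in I(s),\qquad Q_i=\{s_i/2\}\ \text{ otherwise.}$$

This fibre is nonempty: use the weights (4) for the point $z$ on $I(s)$, and $s_i/2$ elsewhere. It is contractible by Lemma 3.1(c).

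Thus $q:Z(N)\to N$ and $\sigma:Z(N)\to Y_J$ are proper surjections with contractible fibres. Under a closed continuous surjection with connected fibres, the preimage of a component is a component. So the components $N'$ of $N$ correspond bijectively to the components $V$ of $Y_J$, through $Z(N')=\sigma^{-1}(V)$. For each such pair, (C2) gives isomorphisms

$$H^{n-1}(N')\xrightarrow{\ q^*\ }H^{n-1}(Z(N'))\xleftarrow{\ \sigma^*\ }H^{n-1}(V).$$

The class $\beta=(q^*)^{-1}p^*\alpha(x,y)$ satisfies $q^*\beta=\sigma^*\pi^*\alpha(x,y)$. Hence its coordinate on $N'$ is nonzero exactly when $\pi^*\alpha(x,y)$ is nonzero on $V$. By (C3), $\beta$ has finitely many nonzero coordinates, and $\varepsilon\beta$ is the parity of their number. □

Under (H1), and for $x_0\in\mathbb R^n\setminus U(P,n)$, we replace Ward's set $S(P,n)$ by

$$T(P,n,x_0)=\{x\in\mathbb R^n\setminus U(P,n):\nu_J(x,x_0)=1\text{ for some }J\text{ with }|J|=n+1\}.$$

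**Theorem 3.9.** *Let $f_1,\dots,f_k$, $k>n$, be lower semicontinuous and strictly quasiconvex on the nonempty closed convex set $X\subset\mathbb R^n$. Assume (H1). Then, for every $x_0\in\mathbb R^n\setminus\mathit{WEff}\,P$,*

$$\mathit{WEff}\,P=U(P,n)\cup T(P,n,x_0). \tag{10}$$

*The right-hand side is determined by $x_0$ together with any one of the following:*

*(a) the map $\Gamma$ restricted to $\Delta(n)$;*

*(b) the family $(W_I)_{|I|\le n}$ and the restriction of each $F_I$ to $W_I$, if the objectives are continuous;*

*(c) the family $(W_I)_{|I|\le n}$ alone, if (H2) holds.*

*If $X$ contains no line, then (H1) is automatic and (10) holds for every $x_0\notin X$.*

**Proof.** The set $U(P,n)$ is contained in *WEff P*, and $x_0$ lies in no $W_J$. For $x\notin U(P,n)$, Theorem 3.7 therefore shows that $\nu_J(x,x_0)=1$ if and only if $x\in W_J$. Together with (5) this gives (10).

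Statement (a) follows from Lemma 3.1(a) and definition (8). For continuous objectives and $\lambda\in\Delta_I$, Lemma 3.1 gives

$$\Gamma(\lambda)=\{x\in W_I:x\in W_{A(\lambda,x)}\},$$

and $A(\lambda,x)\subset I$ is computed from $\lambda$ and $F_I(x)$. This reduces (b) to (a). Statement (c) follows from Theorem 3.8. The last assertion holds because $X$ contains *WEff P* and every $\Gamma(\lambda)$. □

When *WEff P* is bounded, (H2) holds, every sufficiently distant point can serve as $x_0$, and $T(P,n,x_0)=S(P,n)$ by Theorem 3.5. Thus (10) extends the theorems of [9] and [11]. For continuous objectives, the family in (c) is itself determined by the efficient sets $\mathit{Eff}\,P_I$, $|I|\le n$.

## 4. Examples

In all three examples $X=\mathbb R^2$, with coordinates $(u,v)$, and there are three continuous objectives. We write $W_{12}$ for $W_{\{1,2\}}$, and so on.

**Example 4.1.** *The point $x_0$ is needed, and the family $(W_I)$ cannot be replaced by its union.*

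Let $f_1=u^2+v$ and $f_2=-v$, and let $f_3$ be one of $u$, $-u$, $-v$. In each case $W_{12}=U(P,2)=\{u=0\}$. The other sets $W_I$ with $|I|\le2$ are empty, except that $W_{13}=W_{12}$ in the third case. By Lemma 3.3, (H2) holds. The three weak efficient sets are

$$\{u\le0\},\qquad\{u\ge0\},\qquad\{u=0\}.$$

Indeed, a point $(u_0,v_0)$ of the indicated set minimizes $f_1+f_2+2|u_0|f_3$. Any other point $(u_0,v_0)$ is strictly improved by $(0,v_0+u_0^2/2)$.

Since $S(P,2)=\emptyset$, formula (1) fails for the first two problems. They have the same map $\Gamma$ on $\Delta(2)$, so $x_0$ cannot be omitted from Theorem 3.9. The first and third problems have the same set $U(P,2)$ and the common outside point $(1,0)$. So $U(P,2)$ and $x_0$ do not determine *WEff P*, even for convex objectives.

The remaining examples use the following construction. Let $a$ be a linear form, $b$ a positive convex function on $\mathbb R^2$, and $\kappa>0$. Let $h=\kappa a$ where $a\ge0$, and $h=a/b$ where $a\le0$. Then $h$ is continuous. For each $c$ we have $\{h\le c\}=\{\varphi_c\le0\}$ and $\{h<c\}=\{\varphi_c<0\}$, where $\varphi_c=\kappa a-c$ if $c\ge0$ and $\varphi_c=a-cb$ if $c<0$. Each $\varphi_c$ is convex, so $h$ is quasiconvex and satisfies (2).

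**Example 4.2.** *In Theorem 3.9(c), (H2) cannot be weakened to (H1).*

Put

$$h=\begin{cases}2v,&v\ge0,\\[2pt] \dfrac{v}{1+|u-v|},&v\le0,\end{cases}\qquad f_2=\begin{cases}\dfrac{-v}{1+|u|},&v\ge0,\\[6pt] -v,&v\le0,\end{cases}$$

$$f_1=\max(h,\,2v-u),\qquad f_3=2u-v.$$

Translation by $(-1,-1)$ strictly decreases $f_1$ and $f_3$, and translation by $(0,1)$ strictly decreases $f_2$ and $f_3$. Hence $W_I=\emptyset$ for $|I|\le2$, $I\ne\{1,2\}$.

Let $\gamma(v)=(\min(v,0),v)$. The function $f_1\circ\gamma$ is strictly increasing, $f_2\circ\gamma$ is strictly decreasing, and

$$f_i(u,v)\ge f_i(\gamma(v)),\qquad i=1,2.$$

If both inequalities are equalities, improving $f_1$ requires a smaller $v$ and improving $f_2$ requires a larger one, so $(u,v)\in W_{12}$. If one of them is strict, then $\gamma(v')$ strictly improves both objectives for a suitable $v'$ near $v$. It follows that

$$W_{12}=\{(0,t):t\ge0\}\cup\{(t,0):t\ge0\}\cup\{(-t,-t):t\ge0\}.$$

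This set contains no line, so (H1) holds.

The point $(-1,0)$ is weakly efficient. A strict improvement would satisfy $v>0$, $2v-u<1$ and $2u-v<-2$, and the last two inequalities give $3v<0$. The points $(0,-1)$ and $(1,1)$ are not weakly efficient, since they are strictly improved by $(-\frac34,-\frac34)$ and $(0,\frac34)$ respectively.

Let $P'$ be obtained from $P$ by exchanging $u$ and $v$. Both problems satisfy (H1), they have the same family $(W_I)_{|I|\le2}$, and $(1,1)$ lies outside both weak efficient sets. Yet $(-1,0)\in\mathit{WEff}\,P\setminus\mathit{WEff}\,P'$.

**Example 4.3.** *Assumption (H1) cannot be dropped.*

Define two problems $P^+$ and $P^-$ by

$$f_1^\pm=\begin{cases}v,&v\ge0,\\ ve^{\pm u},&v\le0,\end{cases}\qquad f_2=\begin{cases}-ve^{-u},&v\ge0,\\ -v,&v\le0,\end{cases}\qquad f_3=u.$$

Decreasing $u$ and then letting $v\to-\infty$ or $v\to+\infty$ shows that $W_{13}=W_{23}=\emptyset$. The line $\{v=0\}$ lies in $W_{12}$, because $f_1^\pm<0$ forces $v<0$ and $f_2<0$ forces $v>0$.

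For $v\ne0$, compare $(u,v)$ with $(u',v/2)$. If $v>0$, a very negative $u'$ strictly improves all three objectives in both problems. If $v<0$, a very negative $u'$ does so in $P^-$, while a large positive $u'$ strictly improves $f_1^+$ and $f_2$. Hence $W_{12}=\{v=0\}$ in both problems.

In $P^+$, a strict improvement $(u',v')$ of a point with $v<0$ would satisfy $v<v'<0$ and $u'<u$. This gives $v'e^{u'}>ve^u$, a contradiction. Therefore

$$\mathit{WEff}\,P^+=\{v\le0\},\qquad\mathit{WEff}\,P^-=\{v=0\}.$$

The two problems have the same family $(W_I)_{|I|\le2}$ and the same objective values $(0,0,u)$ on its union. By Lemma 3.1(d) they have the same map $\Gamma$ on $\Delta(2)$. They also share the outside point $(0,1)$. Without (H1), none of the data in Theorem 3.9 determines *WEff P*.

## 5. Conclusion

For lower semicontinuous strictly quasiconvex objectives, boundedness is not essential to the reduction to $n$ objectives. The information required from the subproblems depends on the shape of their solution sets. If $n\ge2$ and $U(P,n)$ is nonempty and bounded, this union suffices. Under (H2), the separate weak efficient sets and one outside point suffice. Under (H1), the scalarized solution sets and one outside point suffice, and this covers every closed convex feasible set in $\mathbb R^n_+$. If the solution sets contain lines, even that information may fail to determine *WEff P*.

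## References

[1] W. Briec, C. Horvath: $\mathbb B$-convexity. Optimization 53, 2004, 103–127.

[2] M. Develin, B. Sturmfels: Tropical convexity. Documenta Math. 9, 2004, 1–27.

[3] M. Ehrgott, S. Nickel: On the number of criteria needed to decide Pareto optimality. Math. Methods Oper. Res. 55, 2002, 329–345.

[4] S. Eilenberg, D. Montgomery: Fixed point theorems for multi-valued transformations. Amer. J. Math. 68, 1946, 214–222.

[5] B. Gebken, S. Peitz, M. Dellnitz: On the hierarchical structure of Pareto critical sets. J. Global Optim. 73, 2019, 891–913.

[6] N. Hamada: Simple problems: the simplicial gluing structure of Pareto sets and Pareto fronts. arXiv:1709.10377.

[7] V.T. Hieu, E.A.S. Köbis, M.A. Köbis, P.H. Schmölling: Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. arXiv:2312.14783.

[8] B. Iversen: Cohomology of Sheaves. Springer, 1986, Berlin.

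[9] C. Malivert, N. Boissard: Structure of efficient sets for strictly quasi convex objectives. J. Convex Anal. 1, 1994, 143–150.

[10] W.S. Massey: Homology and Cohomology Theory. Marcel Dekker, 1978, New York.

[11] F. Plastria: On the structure of the weakly efficient set for quasiconvex vector minimization. J. Optim. Theory Appl. 184, 2020, 547–564.

[12] N. Popovici: Involving the Helly number in Pareto reducibility. Oper. Res. Lett. 36, 2008, 173–176.

[13] R.T. Rockafellar: Convex Analysis. Princeton University Press, 1970, Princeton N.J.

[14] A.R. Warburton: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. 40, 1983, 537–557.

[15] J. Ward: Structure of efficient sets for convex objectives. Math. Oper. Res. 14, 1989, 249–257.
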